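\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}\,}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Dissipative least-squares models of strictly dissipative\\ nonlinear systems by experiment design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model fitted to data from a dissipative nonlinear system need not be dissipative. Existing methods correct this by perturbing or constraining the model. We show that it is enough to change the experiment. Consider a causal discrete-time system that can be restarted from rest and is strictly $QSR$-dissipative, with $Q<0$, or with $Q\le 0$ and finite gain. For any regression features that vanish at rest and grow polynomially, and any prescribed level of white excitation, we prove that there is a feedback experiment whose unconstrained least-squares state-space model is stable and strictly dissipative. Least squares is taken in its zero-padded form, over many runs. No smoothness, small-signal or incremental assumption is needed. The input power exceeds that of the prescribed excitation by at most a factor set by the dissipativity margin, and for this class of experiments the factor is optimal as the number of inputs grows. Finding the experiment can take a number of runs exponential in the number of inputs. When the state equation of the model is fixed, however, an average of unconstrained fits over adaptively designed records is strictly dissipative after a number of records linear in the number of states and inputs.
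\end{abstract}

\begin{keywords}
Dissipativity, identification, nonlinear systems, experiment design, least squares.
\end{keywords}

\section{Introduction}
Identification for control judges a model by the designs that it supports \cite{gevers}. Many designs rest on a structural property of the plant, such as passivity, a gain bound or a conic sector. All of these are forms of dissipativity. A model used in such a design should have the same property, but a least-squares fit can lose it. For a nonlinear plant the loss persists with unlimited noise-free data. In Example 1 below, a plant with gain less than one has a white-noise model of order $n$ whose gain grows like $\sqrt n$.

Sivaranjani, Agarwal and Gupta \cite{sag} posed the problem of identifying a dissipative linear model of a nonlinear system that is known to be dissipative. They fit a baseline model and then perturb its output matrix, following the practice of passive macromodeling \cite{grivet}. Their guarantee is conditional on the feasibility of the perturbation problem, and their error bound grows with the perturbation. Later work has computed optimal perturbations \cite{klap} and imposed dissipativity as a constraint on Koopman models \cite{hara,ehrhardt}, where the resulting bias can dominate the error \cite{ehrhardt}. A recent survey \cite{survey} sorts the available methods into direct parameterizations, soft constraints and hard constraints, and lists experiment design among the open directions. All three kinds of method act on the model.

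The best linear approximation of a nonlinear system depends on the input \cite{roadmap}. We therefore ask whether the input can be chosen so that the baseline model is already dissipative. We work in discrete time, with a plant that can be restarted from rest and is strictly $QSR$-dissipative with $Q<0$. This includes strictly passive plants of finite gain. Let $m$ be the number of inputs and $\eta\in(0,1]$ the normalized dissipativity margin. We prove three results.
\begin{enumerate}
\item[(i)] \emph{Existence (Theorem \ref{thm:main}).} Take any features that vanish at rest and grow polynomially, such as the plant state \cite{dmdc}, past inputs and outputs, or a Koopman dictionary \cite{korda}. At every amplitude, some linear feedback of the features plus Gaussian noise makes the zero-padded least-squares model, computed from many runs, stable and strictly dissipative. White noise supplies at least the fraction $\eta$ of the input power.
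\item[(ii)] \emph{Construction (Theorem \ref{thm:avg}).} Suppose that a stable, controllable state equation is kept fixed, as it is in the second stage of \cite{sag}. For a model of order $n$, the average of the unconstrained fits from $O((n+m)\eta^{-2}\log(8/\eta))$ adaptively designed records is strictly dissipative. Each design step is a convex program.
\item[(iii)] \emph{Limits (Theorem \ref{thm:limits}).} Even for static models, no input law fixed in advance works for all plants when $m$ is large. For the experiments in (i), the fraction $\eta$ is optimal up to a factor $m/(m-1)$, and finding a suitable one can take $2^{\Omega(m)}$ runs.
\end{enumerate}

The closest earlier results are of three types. First, dissipativity of a smooth system is related to that of its Jacobian linearization \cite{vds,xia}. Those results are local, whereas ours hold at every amplitude and for discontinuous plants. Second, least-squares models are known to be stable for certain inputs \cite{soderstrom} or after zero padding \cite{maciejowski}. Lemma \ref{lem:ls}(ii) is this classical argument, which by itself gives no bound on the gain. Third, iterated experiments have been used to estimate the gain of a linear plant \cite{wahlberg}, with no model as an outcome. We know of no earlier result that obtains a dissipative model of a general dissipative nonlinear plant from unconstrained regression.

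Several of our tools are borrowed. Experiments that are consistent with the model they produce arise in adaptive control \cite{borkar}. Our existence proof is modeled on that of a competitive equilibrium, with the dissipation inequality in the role of Walras' law, and our lower bounds adapt the converse results of Uzawa \cite{uzawa} and Debreu \cite{debreu}. The construction in (ii) combines the covariance description of the $\mathcal H_\infty$ norm \cite{gattami} with barrier-regularized online learning \cite{ahr}.

Section \ref{sec:problem} states the problem. Section \ref{sec:sol} proves the two positive results, Section \ref{sec:limits} proves the lower bounds, and Section \ref{sec:case} works out two examples.

\vspace{0.5em}
\textit{Notation:} We write $A'$ and $A^*$ for the transpose and the conjugate transpose, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle X,Y\rangle=\tr(X'Y)$. Inequalities between symmetric matrices are in the semidefinite order. A matrix is Schur if its spectral radius is less than one. The $\mathcal H_2$ and $\mathcal H_\infty$ norms of a transfer function are $\|G\|_2$ and $\|G\|_\infty$. For a horizon $T$, we put $\Eb a_t=\frac1T\sum_{t=0}^{T-1}\E a_t$.

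\section{Problem Formulation}\label{sec:problem}
The plant is an unknown causal system started from rest,
\begin{equation}\label{eq:plant}
S_{nl}:\quad y_t=h_t(u_0,\dots,u_t),\qquad t\ge0,
\end{equation}
with $u_t\in\R^m$, $y_t\in\R^p$ and Borel measurable maps $h_t$. The models are
\begin{equation}\label{eq:model}
S_l:\quad x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\R^n$ and transfer function $G(z)=C(zI-A)^{-1}B+D$. We allow $n=0$. The supply rate is
\[
s(u,y)=y'Qy+2y'Su+u'Ru,\qquad Q=Q',\ R=R'.
\]

\begin{definition}[Strict dissipativity]
The plant is \emph{strictly dissipative} (SD) with index $\nu>0$ if, for all inputs and all $\tau\ge0$,
\begin{equation}\label{eq:sd}
\sum_{t=0}^{\tau}s(u_t,y_t)\ge\nu\sum_{t=0}^{\tau}|u_t|^2 .
\end{equation}
The model is SD if there are $P>0$ and $\rho>0$ such that, for all $x$ and $u$,
\begin{multline*}
s(u,Cx+Du)+x'Px-(Ax+Bu)'P(Ax+Bu)\\ \ge\rho(|x|^2+|u|^2).
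\end{multline*}
\end{definition}

\begin{assumption}\label{as:plant}
The plant is SD and $Q<0$.
\end{assumption}

\begin{remark}\label{rem:scope}
Assumption \ref{as:plant} covers gain bounds, conic sectors and input-output strict passivity. Two further cases reduce to it.
\begin{enumerate}
\item[(i)] Suppose that $Q\le0$, as for passivity, and that the plant is SD and has gain at most $\Gamma$. Then \eqref{eq:sd} holds with $Q-\frac{\nu}{2\Gamma^2}I$ and $\nu/2$ in place of $Q$ and $\nu$. A model that is SD for this smaller supply rate is SD for the original one.
\item[(ii)] Drive a continuous-time SD plant through a zero-order hold, and average its output over each sampling interval. The sampled plant satisfies \eqref{eq:sd}, because $s$ is concave in $y$.
\end{enumerate}
\end{remark}

It is convenient to normalize the supply rate. Put $\bar R=R-S'Q^{-1}S$ and $\tilde y=(-Q)^{1/2}y-(-Q)^{-1/2}Su$. Then $s(u,y)=u'\bar Ru-|\tilde y|^2$, and \eqref{eq:sd} with $\tau=0$ gives $\bar R\ge\nu I$. With $\tilde u=\bar R^{1/2}u$, the supply rate becomes $|\tilde u|^2-|\tilde y|^2$. This invertible change of variables commutes with every regression below, since $u$ is always a regressor. We use these variables from now on and drop the tildes. Thus $s(u,y)=|u|^2-|y|^2$, and the plant satisfies
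\begin{equation}\label{eq:gain}
\sum_{t=0}^{\tau}|y_t|^2\le(1-\eta)\sum_{t=0}^{\tau}|u_t|^2,\qquad\tau\ge0,
\end{equation}
with $\eta=\nu/\|\bar R\|\in(0,1]$. A plant satisfying \eqref{eq:gain} is said to have \emph{margin} $\eta$.

Fix a run length $T$. The user selects \emph{features} $\varphi_t\in\R^n$, which serve as the state in the regression. They may be computed from past inputs, past outputs or a measured plant state. In each case $\varphi_t$ is a function, possibly unknown, of $u_0,\dots,u_{t-1}$.

\begin{assumption}\label{as:feat}
We have $\varphi_0=0$. For $0<t<T$, the feature vector $\varphi_t$ is a Borel function of $(u_0,\dots,u_{t-1})$ with polynomial growth. There is no $a\neq0$ such that $a'\varphi_t=0$ for all $t<T$ and almost all inputs.
\end{assumption}

The last condition can always be met by deleting redundant features.

An \emph{experiment} is a pair $(K,\Sigma)$ with $K\in\R^{m\times n}$ and $\Sigma>0$. In each run, the plant starts from rest and receives
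\begin{equation}\label{eq:exp}
u_t=K\varphi_t+e_t,\qquad 0\le t<T,
\end{equation}
where the $e_t$ are independent $\mathcal N(0,\Sigma)$ vectors. The plant is then reset, and we record
\begin{equation}\label{eq:pad}
\varphi_T=0.
\end{equation}
The \emph{least-squares model} of the experiment is the unconstrained minimizer $(A,B,C,D)$ of $\Eb(|w_t|^2+|v_t|^2)$, where
\begin{equation}\label{eq:res}
\begin{aligned}
w_t&=\varphi_{t+1}-A\varphi_t-Bu_t,\\
v_t&=y_t-C\varphi_t-Du_t .
\end{aligned}
\end{equation}
It is the limit of ordinary least squares on a record made of many concatenated runs. Convention \eqref{eq:pad} is the zero padding of the autocorrelation method of linear prediction, and our proof uses it. It affects one regression pair in $T$, so even a linear plant is recovered only up to this end effect.

\textbf{Problem $\mathcal P$:} Given the features and an excitation level $\sigma>0$, find an experiment such that
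\begin{enumerate}
\item[(i)] its least-squares model is SD, and
\item[(ii)] $\Sigma\ge\sigma^2I$, and the input power $\Eb|u_t|^2$ is at most a fixed multiple of $m\sigma^2$.
\end{enumerate}
Requirement (ii) excludes degenerate solutions. It forces a fixed share of the power to be white noise that enters every input channel.

We will use the discrete-time bounded real lemma in the following form.

\begin{theorem}\label{thm:brl}\cite{desouza}
For a model \eqref{eq:model} and $\lambda\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is Schur and $\lambda\|G\|_\infty^2<1$.
\item[(b)] There are $P\ge0$, $H>0$ and $F$ such that $A+BF$ is Schur and, for all $x$ and $u$,
\begin{multline}\label{eq:square}
|u|^2-\lambda|Cx+Du|^2+x'Px\\
-(Ax+Bu)'P(Ax+Bu)\\
=(u-Fx)'H(u-Fx).
\end{multline}
\end{enumerate}
In that case $(P,H,F)$ is the only solution of \eqref{eq:square} with $P$ symmetric, $H>0$ and $A+BF$ Schur. For $\lambda=1$, the conditions hold if and only if the model is SD.
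\end{theorem}

Identity \eqref{eq:square} says that $H=I-\lambda D'D-B'PB$, that $F=H^{-1}(B'PA+\lambda D'C)$, and that $P$ solves the Riccati equation
\[
P-A'PA-\lambda C'C-F'HF=0 .
\]
The matrix $F$ is the worst-case feedback of the model. The derivative of the left side with respect to $P$ is $Y\mapsto Y-(A+BF)'Y(A+BF)$, which is invertible. By the implicit function theorem and uniqueness, $(P,H,F)$ depends continuously on $(\lambda,A,B,C,D)$ wherever (a) holds.

\section{Identification of Dissipative Models}\label{sec:sol}
We first solve Problem $\mathcal P$ by an experiment whose feedback is the worst-case feedback of its own least-squares model. We then give a finite procedure for models with a fixed state equation.

\subsubsection*{Least-squares model}
The following properties hold whether or not the model is dissipative.

\begin{lemma}\label{lem:ls}
Let Assumptions \ref{as:plant} and \ref{as:feat} hold.
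\begin{enumerate}
\item[(i)] The least-squares model is unique and is a continuous function of $(K,\Sigma)$.
\item[(ii)] For every experiment, $A+BK$ is Schur.
\item[(iii)] Every sequence of experiments with $\Sigma_j\ge\sigma^2I$ and bounded input power has a convergent subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. The input sequence has the density
\begin{equation}\label{eq:density}
\prod_{t=0}^{T-1}g_\Sigma(u_t-K\varphi_t).
\end{equation}
Induction on $t$, using polynomial growth and \eqref{eq:gain}, shows that each moment of $(\varphi_t,u_t,y_t)$ is bounded on compact sets of experiments. The density is positive everywhere, so Assumption \ref{as:feat} gives $X:=\Eb\varphi_t\varphi_t'>0$. Since $e_t$ is independent of $\varphi_t$, the averaged second moment matrix of $(\varphi_t,e_t)$ is $\diag(X,\Sigma)$. That of $(\varphi_t,u_t)$ is congruent to it, so the minimizer is unique.

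The density \eqref{eq:density} is pointwise continuous in $(K,\Sigma)$, and hence continuous in $L^1$ by Scheff\'e's lemma. Together with the bound on fourth moments, this makes all second moments continuous. The solution of the normal equations is therefore continuous.

(ii) The normal equation $\Eb w_t\varphi_t'=0$ reads $(A+BK)X=\Eb\varphi_{t+1}\varphi_t'$. Let $a^*(A+BK)=\mu a^*$ with $a\ne0$. Put $\alpha_t=a^*\varphi_t$ and $J=a^*Xa>0$. Then $\Eb\alpha_{t+1}\overline{\alpha_t}=\mu J$. Since $\alpha_0=\alpha_T=0$, we also have $\Eb|\alpha_{t+1}|^2=\Eb|\alpha_t|^2=J$. Hence
\[
\Eb|\alpha_{t+1}-\mu\alpha_t|^2=(1-|\mu|^2)J .
\]
If $|\mu|\ge1$, then $\alpha_{t+1}=\mu\alpha_t$ almost surely for every $t$. As $\alpha_0=0$, this gives $J=0$, a contradiction.

(iii) Let $\Pi_t$ be the orthogonal projector onto the range of $\E\varphi_t\varphi_t'$. By positivity of \eqref{eq:density}, it is the same for every experiment, and $\varphi_t=\Pi_t\varphi_t$ for almost all inputs. Moreover $\Pi_0=0$ and $\sum_{t<T}\Pi_t>0$. Since $\tr\Sigma_j=\E|u_0|^2$ is bounded, we may assume that $\Sigma_j\to\Sigma\ge\sigma^2I$.

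Suppose that $K_j\Pi_r$ converges for all $r<t$. The densities of $(u_0,\dots,u_{t-1})$ then converge almost everywhere to a positive function $q$. If $K_j\Pi_t$ were unbounded, then along a subsequence $\|K_j\Pi_t\|\to\infty$ and
\[
K_j\Pi_t/\|K_j\Pi_t\|\to V,\qquad V=V\Pi_t\ne0 .
\]
In the $j$th experiment, $\E|K_j\varphi_t|^2\le\E|u_t|^2$, which is bounded in $j$. Fatou's lemma gives $\int|V\varphi_t|^2q=0$. Thus $V\Pi_t=0$, a contradiction. So $K_j\Pi_t$ converges along a further subsequence. By induction on $t$, we obtain a subsequence along which $K_j\sum_t\Pi_t$ converges, and with it $K_j$.
\end{proof}

\subsubsection*{Self-consistent experiment}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:plant} and \ref{as:feat} hold, and let $\eta$ be the margin in \eqref{eq:gain}. For every $\sigma>0$ there is an experiment $(K,\Sigma)$ such that
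\begin{enumerate}
\item[(i)] its least-squares model, defined by \eqref{eq:exp}--\eqref{eq:res}, is SD, and in particular $A$ is Schur;
\item[(ii)] $K=F$ and $\Sigma=\sigma^2H^{-1}\ge\sigma^2I$, where $(P,H,F)$ is given by Theorem \ref{thm:brl} for this model with $\lambda=1$;
\item[(iii)] the input power and the residuals satisfy
\begin{equation}\label{eq:bound}
\eta\,\Eb|u_t|^2+\Eb|v_t|^2+\Eb w_t'Pw_t\le m\sigma^2 .
\end{equation}
\end{enumerate}
Thus Problem $\mathcal P$ is solvable with $\Eb|u_t|^2\le m\sigma^2/\eta$, whatever the features, their number and the run length.
\end{theorem}

\begin{proof}
We follow self-consistent experiments from $\lambda=0$ to $\lambda=1$.

\emph{Step 1: the fixed point problem.} Let $\mathcal W$ be the vector space of pairs $(K,\Sigma)$ with $\Sigma$ symmetric. Let $\Omega$ be the set of $(\lambda,K,\Sigma)\in[0,1]\times\mathcal W$ such that $\Sigma>0$ and the least-squares model of $(K,\Sigma)$ satisfies Theorem \ref{thm:brl}(a). By Lemma \ref{lem:ls}(i), $\Omega$ is relatively open and the map
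\[
\Psi:\Omega\to\mathcal W,\qquad\Psi(\lambda,K,\Sigma)=(F,\sigma^2H^{-1}),
\]
is continuous. Let $\mathcal F$ be the set of points of $\Omega$ at which $\Psi(\lambda,K,\Sigma)=(K,\Sigma)$.

\emph{Step 2: an energy identity on $\mathcal F$.} Take a point of $\mathcal F$. Since $0<H\le I$, we have $\Sigma\ge\sigma^2I$. Put $x=\varphi_t$ and $u=u_t$ in \eqref{eq:square}, and average. Because $F=K$, the right side becomes
\[
\Eb e_t'He_t=\tr(H\Sigma)=m\sigma^2 .
\]
The residuals are orthogonal to all the regressors. With $\hat\varphi_{t+1}=A\varphi_t+Bu_t$, it follows that
\begin{align*}
\Eb|C\varphi_t+Du_t|^2&=\Eb|y_t|^2-\Eb|v_t|^2,\\
\Eb\hat\varphi_{t+1}'P\hat\varphi_{t+1}&=\Eb\varphi_{t+1}'P\varphi_{t+1}-\Eb w_t'Pw_t .
\end{align*}
Also $\Eb\varphi_{t+1}'P\varphi_{t+1}=\Eb\varphi_t'P\varphi_t$, since $\varphi_0=\varphi_T=0$. Therefore
\begin{equation}\label{eq:energy}
\Eb\big(|u_t|^2-\lambda|y_t|^2\big)+\lambda\,\Eb|v_t|^2+\Eb w_t'Pw_t=m\sigma^2 .
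\end{equation}
The first term involves only the signals of the plant. By \eqref{eq:gain} and $\lambda\le1$, it is at least $\eta\,\Eb|u_t|^2$. Hence $\Eb|u_t|^2\le m\sigma^2/\eta$ on all of $\mathcal F$.

\emph{Step 3: $\mathcal F$ is compact.} Take a sequence $(\lambda_j,K_j,\Sigma_j)$ in $\mathcal F$. By Step 2 and Lemma \ref{lem:ls}(iii), we may assume that it converges to some $(\lambda,K,\Sigma)$ with $\Sigma\ge\sigma^2I$. By Lemma \ref{lem:ls}(i), the models converge to the least-squares model $(A,B,C,D)$ of $(K,\Sigma)$.

Put $\bar A_j=A_j+B_jK_j$ and $\bar C_j=C_j+D_jK_j$. Setting $u=K_jx$ in \eqref{eq:square} gives
\[
P_j-\bar A_j'P_j\bar A_j=\lambda_j\bar C_j'\bar C_j-K_j'K_j .
\]
The limit $A+BK$ of $\bar A_j$ is Schur, by Lemma \ref{lem:ls}(ii) applied to the limiting experiment. Hence $P_j$ converges to some $P\ge0$. Further, $H_j=\sigma^2\Sigma_j^{-1}$ converges to $H=\sigma^2\Sigma^{-1}>0$. Identity \eqref{eq:square} passes to the limit with $F=K$, so the limiting model satisfies Theorem \ref{thm:brl}(b). The limit point therefore lies in $\Omega$, and by uniqueness of $(P,H,F)$ it lies in $\mathcal F$.

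\emph{Step 4: continuation.} Choose a bounded, relatively open set $U\supset\mathcal F$ whose closure is contained in $\Omega$, and let $U_\lambda\subset\mathcal W$ be its slice at $\lambda$. The relative boundary of $U$ contains no fixed point. By the general homotopy invariance of the Brouwer degree \cite{leray},
\[
\deg\big(\mathrm{id}-\Psi(\lambda,\cdot),U_\lambda,0\big)
\]
does not depend on $\lambda\in[0,1]$.

At $\lambda=0$ we have $(P,H,F)=(0,I,0)$, so $\Psi(0,\cdot)$ is the constant map with value $(0,\sigma^2I)$. For this experiment $A$ is Schur, by Lemma \ref{lem:ls}(ii) with $K=0$. Thus $(0,0,\sigma^2I)\in\mathcal F$, and the degree equals one. It follows that $\mathcal F$ contains a point with $\lambda=1$. At this point, (i) follows from Theorem \ref{thm:brl}, (ii) is the fixed point equation, and (iii) follows from \eqref{eq:energy}.
\end{proof}

\begin{remark}
We record some consequences and restrictions of Theorem \ref{thm:main}.
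\begin{enumerate}
\item[(i)] Dissipativity costs nothing in fit, since no linear model has smaller residuals on these data. By \eqref{eq:bound}, the one-step output error is at most the power of the prescribed noise. The theorem does not say that the model is optimal for other inputs.
\item[(ii)] Suppose that the plant has a measured state in $\R^n$ that satisfies Assumption \ref{as:feat}. Taking it as $\varphi_t$ gives, at every amplitude, a least-squares model with $n$ states and a quadratic storage function. The plant itself need not have a quadratic storage function or a Jacobian.
\item[(iii)] Strict dissipativity is an open condition on $(A,B,C,D)$. By the strong law of large numbers, with probability one the empirical fit is SD once the number of runs is large enough.
\item[(iv)] The model and the plant satisfy the same dissipation inequality, so a stability certificate that uses only this inequality applies to both. The guarantee for the plant comes from Assumption \ref{as:plant}. We do not infer it from the model.
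\item[(v)] The sign condition on $Q$ cannot be dropped. In the original variables, suppose that $a'Qa>0$ for some $a$. The plant $y=c|u|a$ is then SD for large $c$. With $n=0$, every experiment gives $D=0$ by symmetry, and this model is not dissipative unless $R\ge0$.
\end{enumerate}
\end{remark}

\subsubsection*{Averaged model}
Theorem \ref{thm:main} does not say how to find the experiment. We now keep a baseline pair $(A,B)$ fixed and estimate only $\Theta=[C\ \ D]$. Assume that $A$ is Schur and $(A,B)$ is controllable, with controllability Gramian $W$. Let $x_t$ be the state of \eqref{eq:model} with $x_0=0$, and let $z_t=(x_t,u_t)\in\R^d$, where $d=n+m$.

A \emph{record} is one finite run of the plant from rest, with any nonzero input. No padding is used. Its normalized Gram matrix is
\[
\hat Z=\sum_tz_tz_t'\Big/\sum_t|u_t|^2 .
\]
This matrix depends only on the input, so it is known before the plant is run. Partition $d\times d$ matrices according to $z=(x,u)$, and define
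\[
\mathcal Z=\{Z\ge0:\ Z_{xx}=[A\ B]Z[A\ B]',\ \tr Z_{uu}=1\}.
\]
This set is closed and convex, and contains the white-noise covariance $Z_w=\frac1m\diag(W,I)>0$. It is also bounded. Indeed, its elements satisfy
\[
Z_{xx}\le(1+a)AZ_{xx}A'+(1+a^{-1})BZ_{uu}B'
\]
for every $a>0$, and $\sqrt{1+a}\,A$ is Schur for small $a$.

Algorithm \ref{alg:avg} directs the input power to where the earlier fits have large gain. Its design step is a convex determinant maximization problem, with a unique solution $Z_k>0$.

\begin{algorithm}[H]
\caption{Dissipative model by averaging}\label{alg:avg}
\hspace*{\algorithmicindent}\textbf{Input} $A$, $B$ and the margin $\eta$.\\
\hspace*{\algorithmicindent}\textbf{Output} $C$ and $D$.
\begin{algorithmic}[1]
\State Set $\beta=\eta/8$, $N=\lceil d\beta^{-2}\log(1/\beta)\rceil$ and $M_0=0$.
\For{$k=1,\dots,N$}
\State Let $Z_k$ maximize $\beta\langle M_{k-1},Z\rangle+\log\det Z$ on $\mathcal Z$.
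\State Collect any record whose Gram matrix satisfies
\begin{equation}\label{eq:record}
\hat Z_k\ge(1-4\beta)Z_k+2\beta Z_w .
\end{equation}
\State Let $\Theta_k$ minimize $\sum_t|y_t-\Theta z_t|^2$ on this record.
\State Set $M_k=M_{k-1}+\Theta_k'\Theta_k$.
\EndFor
\State Return $[C\ \ D]=\frac1N\sum_{k=1}^N\Theta_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:avg}
Let the plant have margin $\eta$, let $A$ be Schur and let $(A,B)$ be controllable. Let $G_k$ be the transfer function of the $k$th fit in Algorithm \ref{alg:avg}, and let $G$ be that of the returned model.
\begin{enumerate}
\item[(i)] Records satisfying \eqref{eq:record} exist at every input power.
\item[(ii)] The returned model is SD. More precisely, everywhere on the unit circle,
\begin{equation}\label{eq:scatter}
G^*G+\frac1N\sum_{k=1}^N(G_k-G)^*(G_k-G)\le\Big(1-\frac\eta8\Big)I .
\end{equation}
\item[(iii)] Suppose that some $\Theta^\circ$, with transfer function $G^\circ$, satisfies $\sum_t|y_t-\Theta^\circ z_t|^2\le\delta^2\sum_t|u_t|^2$ on each record. Then $\frac1m\|G-G^\circ\|_2^2\le4\delta^2/\eta$.
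\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Z=(1-3\beta)Z_k+3\beta Z_w\in\mathcal Z$. Put $K=Z_{ux}Z_{xx}^{-1}$ and $\Sigma=Z_{uu}-KZ_{xx}K'>0$. Then
\[
Z_{xx}=(A+BK)Z_{xx}(A+BK)'+B\Sigma B' .
\]
By this equation, a left eigenvector of $A+BK$ with eigenvalue of modulus at least one must annihilate $B$. It would then be a left eigenvector of $A$ with the same eigenvalue, which is impossible. So $A+BK$ is Schur.

For the input $u_t=Kx_t+e_t$ with independent $e_t\sim\mathcal N(0,\Sigma)$, the ergodic theorem now gives $\hat Z\to Z$ almost surely as the record length grows. Since $Z$ strictly exceeds the right side of \eqref{eq:record}, a long enough record is admissible. Rescaling the input does not change $\hat Z$.

(ii) A least-squares fit is an orthogonal projection, so \eqref{eq:gain} gives $\tr(\Theta_k\hat Z_k\Theta_k')\le1-8\beta$. Put $L_k=Z_k^{1/2}\Theta_k'\Theta_kZ_k^{1/2}\ge0$. By \eqref{eq:record},
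\begin{equation}\label{eq:trL}
\tr L_k\le\frac{1-8\beta}{1-4\beta}\le1-4\beta .
\end{equation}
Define
\[
f_k(Z)=\beta\langle M_k,Z\rangle+\log\det Z,\qquad\Phi_k=\max_{\mathcal Z}f_k .
\]
As $Z_k$ maximizes $f_{k-1}$, every $Z\in\mathcal Z$ satisfies
\[
\langle\beta M_{k-1}+Z_k^{-1},Z-Z_k\rangle\le0 .
\]
For positive definite $Z\in\mathcal Z$ and $Y=Z_k^{-1/2}ZZ_k^{-1/2}$, this yields
\begin{align*}
f_k(Z)-\Phi_{k-1}&\le d-\langle I-\beta L_k,Y\rangle+\log\det Y\\
&\le-\log\det(I-\beta L_k)\\
&\le-\log(1-\beta\tr L_k).
\end{align*}
The second line is the inequality $\log\det X\le\tr X-d$ for $X=(I-\beta L_k)^{1/2}Y(I-\beta L_k)^{1/2}$. Using \eqref{eq:trL} and $-\log(1-r)\le r/(1-r)$, we obtain
\[
\Phi_k-\Phi_{k-1}\le\frac{\beta(1-4\beta)}{1-\beta}\le\beta(1-3\beta).
\]
Now take any $Z\in\mathcal Z$ and evaluate $f_N$ at $(1-\beta)Z+\beta Z_1$. Since $\Phi_0=\log\det Z_1$, we get
\[
\Phi_N\ge\beta(1-\beta)\langle M_N,Z\rangle+d\log\beta+\Phi_0 .
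\]
The last two displays and the choice of $N$ give
\begin{equation}\label{eq:regret}
\frac{\langle M_N,Z\rangle}{N}\le\frac{1-3\beta+\beta}{1-\beta}\le1-\beta .
\end{equation}
For a unit vector $b\in\mathbb C^m$ and a frequency $\omega$, put $\xi=(e^{i\omega}I-A)^{-1}Bb$ and $\zeta=(\xi,b)$. Then $[A\ B]\zeta=e^{i\omega}\xi$, so $Z=\operatorname{Re}(\zeta\zeta^*)$ belongs to $\mathcal Z$. For this $Z$,
\[
\langle M_N,Z\rangle=\sum_{k=1}^N|G_k(e^{i\omega})b|^2 .
\]
Thus \eqref{eq:regret} says that $\frac1N\sum_kG_k^*G_k\le(1-\beta)I$. This is \eqref{eq:scatter}, because $G$ is the mean of the $G_k$. Hence $\|G\|_\infty<1$, and the model is SD by Theorem \ref{thm:brl}.

(iii) On the $k$th record, $(\Theta_k-\Theta^\circ)z$ is the orthogonal projection of $y-\Theta^\circ z$. Therefore
\[
\tr\big((\Theta_k-\Theta^\circ)\hat Z_k(\Theta_k-\Theta^\circ)'\big)\le\delta^2 .
\]
Since $\hat Z_k\ge2\beta Z_w$, this gives $\frac{2\beta}{m}\|G_k-G^\circ\|_2^2\le\delta^2$. The claim follows by convexity.
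\end{proof}

\begin{remark}
We make three comments on Theorem \ref{thm:avg}.
\begin{enumerate}
\item[(i)] The guarantee is deterministic, and no feasibility condition has to be checked. A linear plant in the model class is recovered exactly, by part (iii).
\item[(ii)] The number of records does not depend on the pole locations. The length of each record does, and we do not bound it.
\item[(iii)] By \eqref{eq:scatter}, the scatter between the fits is bounded by the dissipation of the model. The fits must nearly agree at frequencies and in directions where the model is nearly lossless.
\end{enumerate}
\end{remark}

\section{Limits of Experiment Design}\label{sec:limits}
The limits already appear for static models $\hat y=Du$, so in this section $n=0$ and $\sigma=1$. An experiment is then a covariance $\Sigma$, and the model is SD if and only if $\|D\|<1$. For $c\ge m$, put
\[
\mathcal S_c=\{\Sigma:\ \Sigma\ge I,\ \tr\Sigma\le c\}.
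\]
Theorem \ref{thm:main} provides an experiment in $\mathcal S_{m/\eta}$ whose model is SD.

\begin{theorem}\label{thm:limits}
Let $n=0$ and $0<\eta<1$.
\begin{enumerate}
\item[(i)] Fix any law of $(u_0,\dots,u_{T-1})$ for which $\Eb u_tu_t'$ is finite and nonsingular. Under this law, some memoryless plant with margin $\eta$ has a least-squares model with
\[
\|D\|\ge\sqrt{2m(1-\eta)/\pi}.
\]
\item[(ii)] If $m\le c<(m-1)/\eta$, there are a run length $T$ and a plant with margin $\eta$ for which no experiment in $\mathcal S_c$ has an SD least-squares model.
\item[(iii)] There are absolute constants $\eta_0,c_0>0$ such that, for every large even $m$, the following holds for some $T$. Suppose that a randomized algorithm makes runs of length $T$ with inputs of its choice. Suppose that, for every plant with $p=m$ and margin $\eta_0$, it returns with probability at least $2/3$ an experiment in $\mathcal S_{m/\eta_0}$ whose least-squares model is SD. Then it makes at least $2^{c_0m}$ runs in the worst case.
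\end{enumerate}
\end{theorem}

Parts (ii) and (iii) rest on the next lemma. It shows that dissipativity imposes essentially one scalar inequality on the model of each experiment. The plant in its proof keeps a running energy balance, as in time-domain passivity control \cite{hannaford}.

\begin{lemma}\label{lem:tank}
Fix $m$, $p$, $c\ge m$, $L,\delta>0$ and $\eta,\vartheta\in(0,1)$. There is a run length $T$ with the following property. Let $\Delta$ be a Borel map from positive semidefinite matrices to $\R^{p\times m}$ such that, for all $\hat\Sigma\ge0$ and $\Sigma\in\mathcal S_c$,
\begin{gather}
\|\Delta(\hat\Sigma)\|\le L,\quad\|\Delta(\hat\Sigma)-\Delta(\Sigma)\|\le L\|\hat\Sigma-\Sigma\|,\label{eq:lip}\\
\tr\big(\Delta(\Sigma)\Sigma\Delta(\Sigma)'\big)\le\vartheta(1-\eta)\tr\Sigma .\label{eq:walras}
\end{gather}
Then some plant with margin $\eta$ has $\|D-\Delta(\Sigma)\|\le\delta$ for every experiment $\Sigma\in\mathcal S_c$. Any run of this plant can be simulated with one evaluation of $\Delta$.
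\end{lemma}

\begin{proof}
Let $\ell=\lceil T^{2/3}\rceil$. The plant outputs zero for $t<\ell$, and then forms
\[
\hat\Sigma=\frac1\ell\sum_{t<\ell}u_tu_t',\qquad\hat\Delta=\Delta(\hat\Sigma).
\]
From time $\ell$ it outputs $\hat\Delta u_t$, until the first time at which this would violate \eqref{eq:gain}. From that time on it outputs zero. This plant has margin $\eta$ for all inputs, and $|y_t|\le L|u_t|$.

Apply an experiment $\Sigma\in\mathcal S_c$. The estimates below are for $T\to\infty$, and are uniform in $\Sigma$ and $\Delta$. By Chebyshev's inequality, $\|\hat\Sigma-\Sigma\|\le\ell^{-1/4}$ with probability $1-O(\ell^{-1/2})$. Condition on the first $\ell$ inputs, and suppose that this event holds. For large $T$, by \eqref{eq:lip} and \eqref{eq:walras}, the variables
\[
(1-\eta)|u_t|^2-|\hat\Delta u_t|^2,\qquad\ell\le t<T,
\]
are independent, with nonnegative mean and bounded variance. The slack in \eqref{eq:gain} at time $\ell-1$ is $(1-\eta)\ell\tr\hat\Sigma\ge(1-\eta)\ell/2$. By Kolmogorov's maximal inequality, the output is switched off before time $T$ with probability $O(T/\ell^2)=O(T^{-1/3})$.

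Thus, outside an event of probability $o(1)$, we have $|y_t-\Delta(\Sigma)u_t|\le L\ell^{-1/4}|u_t|$ for all $\ell\le t<T$. The exceptional event contributes $o(1)$ to $\Eb y_tu_t'$ by the Cauchy--Schwarz inequality, and the first $\ell$ samples contribute $O(\ell/T)$ to the error. Hence $\Eb y_tu_t'=\Delta(\Sigma)\Sigma+o(1)$. Since $D=(\Eb y_tu_t')\Sigma^{-1}$ and $\Sigma\ge I$, the lemma follows.
\end{proof}

For part (iii) we also use a lower bound for Brouwer fixed points, due to Hirsch, Papadimitriou and Vavasis \cite{hpv} for deterministic algorithms and to Babichenko \cite{babichenko} for randomized ones. There are absolute constants $L_0,\epsilon_0,c_1>0$ such that the following holds for all large $k$. Suppose that an algorithm, given evaluations of any $f:[0,1]^k\to[0,1]^k$ that is $L_0$-Lipschitz in the maximum norm, finds with probability at least $2/3$ a point $r$ with $\max_i|f_i(r)-r_i|\le\epsilon_0$. Then it needs at least $2^{c_1k}$ evaluations in the worst case.

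We now prove the three parts of Theorem \ref{thm:limits} in turn.

\begin{proof}
(i) Let $Z=\Eb u_tu_t'$. For a unit vector $a$, consider the plant
\[
y_t=\sqrt{1-\eta}\,|u_t|\sgn(a'Z^{-1}u_t).
\]
Its model satisfies $Da=\sqrt{1-\eta}\,\Eb|u_t|\,|a'Z^{-1}u_t|$. We average over $a$, as in the computation of projection constants \cite{grunbaum}. The mean of $|a'b|$ over the unit sphere is at least $\sqrt{2/(\pi m)}\,|b|$. To see this, write a standard Gaussian vector as its direction times its length, and note that the mean length is at most $\sqrt m$. Since
\[
\Eb|u_t|\,|Z^{-1}u_t|\ge\Eb u_t'Z^{-1}u_t=m,
\]
some $a$ gives the stated bound.

(ii) Every $\Sigma\in\mathcal S_c$ satisfies
\[
\Sigma_{11}\le\tr\Sigma-(m-1)\le\Big(1-\frac{m-1}{c}\Big)\tr\Sigma,
\]
and $1-(m-1)/c<1-\eta$. Hence the constant map $\Delta=[g\ \ 0\ \cdots\ 0]$ satisfies \eqref{eq:walras} for some $g>1$ and $\vartheta<1$. Lemma \ref{lem:tank} with $\delta<g-1$ gives a plant with $\|D\|>1$ throughout $\mathcal S_c$.

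(iii) Let $m=2k$, and choose $\eta_0\in(0,1)$ so that
\[
\Big(\frac{1+\eta_0}{1-\eta_0}\Big)^2\le1+\frac{\epsilon_0^2}{2}.
\]
For $\Sigma\ge0$, define $r=r(\Sigma)\in[0,1]^k$ by
\[
r_i=\frac{\Sigma_{2i-1,2i-1}}{\Sigma_{2i-1,2i-1}+\Sigma_{2i,2i}},
\]
with $r_i=1/2$ if the denominator vanishes. Given an $L_0$-Lipschitz map $f$, define positive numbers $g_1,\dots,g_m$ by
\begin{align*}
g_{2i-1}^2&=1+\tfrac12(f_i(r)-r_i)(1-r_i),\\
g_{2i}^2&=1-\tfrac12(f_i(r)-r_i)r_i,
\end{align*}
and put $\Delta(\Sigma)=(1-\eta_0)\diag(g_1,\dots,g_m)$.

We have $r_ig_{2i-1}^2+(1-r_i)g_{2i}^2=1$, so \eqref{eq:walras} holds with $\eta=\eta_0$ and $\vartheta=1-\eta_0$. All the $g_j^2$ lie in $[\frac12,\frac32]$, and $r$ is Lipschitz within distance $\frac12$ of $\mathcal S_{m/\eta_0}$. Therefore \eqref{eq:lip} holds with a constant independent of $f$. Lemma \ref{lem:tank} with $\delta=\eta_0$ gives a plant for each $f$, with a common run length $T$. Each run costs one evaluation of $f$.

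Suppose that the algorithm returns $\Sigma\in\mathcal S_{m/\eta_0}$ with $\|D\|<1$. Then $\|\Delta(\Sigma)\|\le1+\eta_0$, and so $g_j^2\le1+\epsilon_0^2/2$ for all $j$. On the other hand,
\[
\max(g_{2i-1}^2,g_{2i}^2)\ge1+\tfrac12(f_i(r)-r_i)^2 .
\]
This follows from $1-r_i\ge f_i(r)-r_i$ when $f_i(r)\ge r_i$, and from $r_i\ge r_i-f_i(r)$ otherwise. Hence $r(\Sigma)$ is an $\epsilon_0$-approximate fixed point of $f$, and the algorithm needs at least $2^{c_1m/2}$ runs.
\end{proof}

Part (iii) concerns algorithms that must return a single experiment of the form \eqref{eq:exp}. On the same plants, Algorithm \ref{alg:avg} returns an SD model after $O(m)$ records, because it is allowed to average.

\section{Case Studies}\label{sec:case}
Both examples can be computed by hand. We write $\gamma=\sqrt{1-\eta}$, with $0<\eta<1$, and take $\sigma=1$.

\subsubsection*{Example 1}
Consider the single-input plant
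\[
y_t=\gamma|u_t|\sgn(u_{t-1}+\dots+u_{t-n}),
\]
with $u_t=0$ for $t<0$. Since $|y_t|\le\gamma|u_t|$, it has margin $\eta$. Apply unit white Gaussian noise, and let $t\ge n$. Then $\E y_tu_t=0$ and, by symmetry,
\[
\E y_tu_{t-j}=\frac{\gamma}{n}\,\E|u_t|\;\E\Big|\sum_{i=1}^nu_{t-i}\Big|=\frac{2\gamma}{\pi\sqrt n}
\]
for $1\le j\le n$. These are the coefficients of the steady-state finite impulse response fit, whose static gain is therefore $2\gamma\sqrt n/\pi$. For $\gamma=0.9$ and $n=10$ the gain is about $1.81$, so no small perturbation makes this model dissipative.

Now take $\varphi_t=(u_{t-1},\dots,u_{t-n})$ and $T>n$. An experiment \eqref{eq:exp} is then an open-loop autoregressive input. By Theorem \ref{thm:main}, one such input has an SD least-squares model. For $\gamma=0.9$, its innovations carry at least $19\%$ of its power, for every $n$.

\subsubsection*{Example 2}
Consider the memoryless plant $y=\gamma|u|\sgn(u^{(1)})$, where $u^{(1)}$ is the first of $m$ inputs, and take $n=0$. For $\Sigma=\diag(a,1,\dots,1)$, symmetry gives
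\[
D=[g(a)\ \ 0\ \cdots\ 0],\qquad g(a)=\frac\gamma a\,\E|u^{(1)}|\,|u| .
\]
White noise yields $g(1)\ge\gamma\sqrt{2m/\pi}$, which exceeds one for large $m$.

Here $H=I-D'D$, so the fixed point equation $\Sigma=H^{-1}$ reduces to
\[
a\big(1-g(a)^2\big)=1 .
\]
The left side is less than one at $a=1$. By the Cauchy--Schwarz inequality, $ag(a)^2\le\gamma^2(a+m-1)$, so the left side is at least one at $a=m/\eta-(m-1)$. There is a solution between these two values. It has $g(a)<1$ and $\tr\Sigma\le m/\eta$, in agreement with Theorem \ref{thm:main}.

In this example the white-noise model appears to generate energy because the plant moves power from the other inputs into its response to the first. The self-consistent experiment raises the power of the first input until the others can no longer sustain that gain.

\section{Conclusion}
For a strictly dissipative plant with $Q<0$ that can be restarted from rest, the loss of dissipativity in linear identification can be removed by the choice of experiment. For any admissible features, a self-consistent experiment makes the zero-padded least-squares model dissipative, with an input power that is essentially optimal for experiments of this form. Such an experiment can be exponentially hard to find. With a fixed state equation, averaging over a number of records linear in the model dimension is enough. We leave open whether an efficient procedure exists when the state equation is also estimated, and whether the resets can be replaced by a single long trajectory.

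\end{document}
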